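# ON THE NUMBER OF STABILITY REGIONS IN THE D-DECOMPOSITION OF PARAMETER SPACE

Claude

*Autonomous unpublished manuscript*

We consider real monic characteristic polynomials of degree $n$ whose coefficients depend linearly on $q$ real parameters. For $q\le\lceil n/2\rceil$ a family is constructed whose stability domain has $\binom{\lceil n/2\rceil}{q}$ connected components. This number is proved to be the exact maximum when the parameters enter through an even polynomial multiplied by a fixed one. For arbitrary linear dependence and $q\le n/2$, the maximum lies between $(n/2q)^q$ and $8(17n/q)^q$. It is also shown that the stabilizing PID controllers of a plant of order $6h+4$ can form at least $h^3$ components.

In the synthesis method of I. A. Orurk [1], the coefficients of the characteristic polynomial depend linearly on the unknown parameters. All but one or two of these are eliminated by fitting the transient response. The rest are chosen inside a region found by Neimark's D-decomposition [2]. We ask into how many separate pieces this region can fall, and how the answer changes when more parameters are left free.

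For one parameter there are at most $\lceil n/2\rceil$ intervals of stability [3–5]. For two parameters, Gryazina and Polyak [3] showed that the largest total number of regions of the decomposition, stable or not, has order $n^2$. In the examples known to us, however, the number of *stable* regions grows only linearly. It equals $n-1$ in a discrete-time example of Nikolaev [6], discussed in [3]. Henrion and Šebek [7] explain why a single convex region is common in practice. Exponentially many components are known for decentralized feedback [8], but there the characteristic polynomial is nonlinear in the gains.

Below we determine the order of growth for every fixed number of parameters. For the class of families with polyhedral stability regions studied in [9, 10], we find the maximum exactly.

## 1. Posing of the Problem and Statement of Results

Let

$$p_k(s)=D(s)+k_1P_1(s)+\dots+k_qP_q(s),\qquad k\in\mathbb R^q. \tag{1}$$

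All polynomials are real, $D$ is monic of degree $n$, and $P_1,\dots,P_q$ are linearly independent and of degree less than $n$. The *stability domain* $S$ is the set of $k$ for which all roots of $p_k$ satisfy $\operatorname{Re}s<0$. We write $M(n,q)$ for the largest possible number of connected components of $S$.

We call the family *even* if there are polynomials $N,E_1,\dots,E_q$ such that

$$P_a(s)=N(s)E_a(s^2),\qquad a=1,\dots,q. \tag{2}$$

Every one-parameter family is even.

**Theorem 1.** *Let $1\le q\le\lceil n/2\rceil$. The largest number of components of the stability domain of an even family is exactly*

$$\binom{\lceil n/2\rceil}{q}.$$

*It is attained with $P_a(s)=(1+s)^m s^{2a-2}$, where $m=2\lceil n/2\rceil-2q$.*

**Theorem 2.** *For $1\le q\le n$,*

$$M(n,q)\le 8\cdot3^q\binom{2n}{q}\le 8\left(\frac{17n}{q}\right)^q. \tag{3}$$

*For fixed $q$, moreover, $M(n,q)\le n^q/(2\cdot q!)+O(n^{q-1})$.*

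An upper bound of order $n^q$ for fixed $q$ also follows from Milnor's general estimate [11], applied to the Hurwitz determinant. The point of Theorem 2 is its dependence on $q$. Together the two theorems give

$$\left(\frac n{2q}\right)^q\le M(n,q)\le8\left(\frac{17n}q\right)^q\qquad(q\le n/2),$$

and, in the plane of two parameters,

$$\frac{n^2}8-O(n)\le M(n,2)\le\frac{n^2}4+O(n). \tag{4}$$

The order $n^q$ is also reached by ordinary control by a signal and its successive derivatives.

**Theorem 3.** *Let $h,q\ge1$ and $n\ge2q(h+1)-1$. There is a family (1) with $P_a(s)=s^{a-1}N(s)$ and $D(0)=0$ whose stability domain has at least $h^q$ components.*

As an application, take a plant $N/D_0$, where $D_0$ is monic of degree $\nu\ge2$ and $\deg N\le\nu-2$. A PID controller gives the characteristic polynomial

$$sD_0(s)+(k_I+k_Ps+k_Ds^2)N(s).$$

For fixed $k_P$ this family is even, and the stabilizing pairs $(k_I,k_D)$ form a union of convex polygons [9]. By Theorem 1, *the largest possible number of these polygons is exactly* $\binom{\lfloor\nu/2\rfloor+1}{2}$. To attain it, use the extremal family with $k_P=0$ and $sD_0=D-D(0)N$.

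When all three gains are free, Theorem 3 gives at least $h^3$ components for $\nu=6h+4$. Theorem 2 allows at most $\nu^3/12+O(\nu^2)$.

## 2. Basic Relationships

We use the argument principle in Mikhailov's form. Suppose a real polynomial of degree $n$ has no roots on the imaginary axis and $u$ roots to the right of it. Then its argument at $s=i\omega$ increases by $(n-2u)\pi/2$ as $\omega$ runs from $0$ to $\infty$.

The first assertion of the next lemma is a form of the signature formula of [9]. What we need in addition is the bound on $r$. Put

$$H=\{k:p_k(0)>0\}.$$

This is an open convex set containing $S$.

**Lemma.** *Let the family be even and $S\ne\varnothing$. There are affine functions $\ell_1,\dots,\ell_t$ of $k$, none identically zero, and an integer $r\ge0$ with the following properties.*

*a) For $k\in H$, the polynomial $p_k$ has a root on the imaginary axis if and only if some $\ell_j(k)$ vanishes. If none vanishes, then at least $r$ of the numbers $\ell_j(k)$ are negative, and exactly $r$ are negative if and only if $k\in S$.*

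*b) $r+q\le\lceil n/2\rceil$.*

**Proof.** Write $N(s)=s^\delta N_1(s)N_2(s^2)$, where $\delta\in\{0,1\}$ and $N_1$ has no roots on the imaginary axis. Let $m=\deg N_1$. The $E_a$ are independent, so one of them has degree at least $q-1$. Therefore

$$m\le n+1-2q. \tag{5}$$

Put

$$f_k(\omega)=i^{-\delta}p_k(i\omega)N_1(-i\omega)=U_k(\omega)+iV(\omega).$$

The terms containing $k$ are real. Hence $V$ does not depend on $k$, and $U_k$ is affine in $k$. Since $f_k(-\omega)=(-1)^\delta\overline{f_k(\omega)}$, the polynomial $V$ is even or odd.

Suppose $p_k$ has no imaginary roots and $u(k)$ roots in the right half-plane. Then a continuous argument $\theta$ of $f_k$ increases on $(0,\infty)$ by

$$\frac\pi2\,(n-2u(k)+\varkappa), \tag{6}$$

where $\varkappa\ge-m$ depends only on $N_1$. For $k\in S$ this is positive, so $V\not\equiv0$.

Let $\omega_1\le\dots\le\omega_t$ be the positive zeros of $V$, repeated according to multiplicity. Let $\sigma$ be the sign of $V$ just to the right of zero. Define

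$$\ell_j(k)=\sigma(-1)^jU_k(\omega_j).$$

The assertion about imaginary roots is immediate. Since $S\neq\varnothing$, no $\ell_j$ is identically zero.

Now let $k\in H$, let all $\ell_j(k)$ be nonzero, and let $r(k)$ of them be negative. When $\omega$ passes a zero of $V$, the integer $\lfloor\theta/\pi\rfloor$ changes by the sum of $\operatorname{sign}\ell_j(k)$ over the indices belonging to that zero. Indeed, at a zero of even multiplicity both quantities are $0$. At a zero of odd multiplicity both are $+1$ for a counterclockwise crossing of the real axis and $-1$ for a clockwise one. Thus (6) equals

$$\pi(t-2r(k))+\theta_\infty-\theta_0, \tag{7}$$

where $\theta_0$ and $\theta_\infty$ are the limits of $\theta-\pi\lfloor\theta/\pi\rfloor$ at the two ends.

These limits belong to $\{0,\pi/2,\pi\}$. They are determined by the limiting directions of $f_k$ and by the signs of $V$ near the ends, so they are the same for all $k\in H$. Consequently $u(k)-2r(k)$ is constant. This proves a), with $r$ the value of $r(k)$ on $S$.

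For $k\in S$, comparison of (6) and (7) gives

$$4r\le2t+\frac2\pi(\theta_\infty-\theta_0)-n+m.$$

Let $\epsilon_0=1$ if $\theta_0=0$, and $\epsilon_0=0$ otherwise. Let $\epsilon_\infty=1$ if $\theta_\infty=\pi$, and $\epsilon_\infty=0$ otherwise. Then $2(\theta_\infty-\theta_0)/\pi\le\epsilon_0+\epsilon_\infty$.

If $\epsilon_0=1$, then $V(0)=0$. If $\epsilon_\infty=1$, the leading coefficient of $f_k$ is real. Therefore

$$2t+\epsilon_0\le\deg V\le n+m-\epsilon_\infty.$$

It follows that $4r\le2m$. Assertion b) now follows from (5). ∎

## 3. Construction of the Extremal Family

We prove the lower bound in Theorem 1. Put $c=\lceil n/2\rceil$. For $q=c$ any stable $D$ suffices, so assume $q<c$. Set

$$m=2(c-q),\qquad t=2c-q-1,\qquad N(s)=(1+s)^m.$$

### a) Choice of the polynomial D

To each real polynomial $B$ of degree at most $2c-1$, assign the polynomial $T$ of degree at most $t$ defined by

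$$B(s)N(-s)-B(-s)N(s)=2sT(-s^2). \tag{8}$$

Since $N(s)$ and $N(-s)$ are coprime, the kernel of this linear map consists of the products of $N$ with even polynomials of degree at most $2q-2$. The kernel has dimension $q$, and $2c-q=t+1$, so the map is onto. Fix a linear right inverse and apply it to

$$T(x)=\prod_{j=1}^t(x_j-x).$$

Comparison of the highest coefficients in (8) shows that the resulting $B$ is monic of degree $2c-1$. Take

$$D=B\quad(n\text{ odd}),\qquad D=s^{2q}N+B\quad(n\text{ even}).$$

With $P_a=Ns^{2a-2}$ and $x=\omega^2$, we obtain

$$\frac{p_k(i\omega)}{N(i\omega)}=\varphi(x)+K(x)+\frac{i\omega T(x)}{(1+x)^m},\qquad K(x)=\sum_{a=1}^qk_a(-x)^{a-1}. \tag{9}$$

Here $(1+x)^m\varphi(x)$ is a real polynomial whose coefficients depend continuously on the $x_j$.

We claim that one can choose $0<x_1<\dots<x_t<\eta$ so that

$$(-1)^q\varphi^{(q)}(x)>0\qquad(0\le x\le\eta). \tag{10}$$

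By continuity it is enough to check the inequality at $x=0$ when all $x_j=0$. In that case put $G=B/N$, and let $\gamma$ be the coefficient of $s^{2q}$ in its Taylor series at zero. The quantity $(-1)^q\varphi^{(q)}(0)/q!$ equals $\gamma$ for odd $n$ and $\gamma+1$ for even $n$.

The function $G$ is holomorphic for $\operatorname{Re}s>-1$ and is $O(|s|^{2q-1})$ at infinity. Integrate upward along $\operatorname{Re}s=1/2$. Closing the contour to the right shows that the integral of $G(s)s^{-2q-1}$ is zero. Closing it to the left shows that the integral of $G(-s)s^{-2q-1}$ is $2\pi i\gamma$. By (8),

$$[G(s)-G(-s)]\,s^{-2q-1}=\frac{2s^{2m-2}}{(1-s^2)^m}.$$

We move the contour for this difference to the imaginary axis. Since $m$ is even, the result is

$$\gamma=\frac1\pi\int_{-\infty}^{\infty}\frac{\omega^{2m-2}}{(1+\omega^2)^m}\,d\omega>0.$$

This proves (10).

### b) The stable points

The points $x_j$ divide $(0,\eta)$ into open intervals $I_1,\dots,I_{2c-q}$. On $I_j$ the sign of $T$ is $(-1)^{j-1}$.

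Choose any integers $1\le a_1<\dots<a_q\le c$. The numbers $2a_l-l$ increase strictly with $l$ and lie between $1$ and $2c-q$. Take

$$\xi_l\in I_{2a_l-l},\qquad l=1,\dots,q,$$

and determine $k$ from the conditions $K(\xi_l)=-\varphi(\xi_l)$. By (10) and the remainder formula for interpolation,

$$\operatorname{sign}[\varphi(x)+K(x)]=\operatorname{sign}\prod_{l=1}^q(\xi_l-x)\qquad(0\le x\le\eta). \tag{11}$$

Follow the curve (9) as $\omega$ increases. It starts on the positive real axis. For $x\le\eta$ it meets the imaginary axis only at the points $\xi_l$. At $\xi_l$ the real part changes sign from $(-1)^{l-1}$ to $(-1)^l$, while the imaginary part has sign $(-1)^{l-1}$. All $q$ crossings are therefore counterclockwise, and at $x=\eta$ the argument is within $\pi/2$ of $q\pi$.

For $x\ge\eta$ the imaginary part has the constant sign $(-1)^t=(-1)^{q-1}$. Hence the argument stays in $((q-1)\pi,q\pi)$. Its limit is congruent to $(n-m)\pi/2$ modulo $2\pi$. Since $n-m$ is $2q$ or $2q-1$, the limit equals $(n-m)\pi/2$.

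Thus $p_k(i\omega)$ never vanishes, and its argument increases by $n\pi/2$. The polynomial $p_k$ is stable.

Finally, none of the affine functions $\varphi(x_j)+K(x_j)$ of $k$ can vanish on $S$, for then $p_k$ would have the root $i\sqrt{x_j}$. Their signs are therefore constant on each component. By (11), these signs determine which of $I_1,\dots,I_t$ contain a point $\xi_l$, and hence determine $a_1,\dots,a_q$. We have found $\binom cq$ different components.

## 4. Exactness of the Bound for Even Families

We use the following theorem of Frankl [12] and Kalai [13].

*Let $F_1,B_1,\dots,F_J,B_J$ be sets with $|F_i|\le r$ and $|B_i|\le q$. Suppose that $F_i\cap B_i=\varnothing$ for all $i$, and that $F_i\cap B_l\ne\varnothing$ for $i<l$. Then $J\le\binom{r+q}q$.*

The count below is closely related to Clarkson's bound [14] for local minima in arrangements of hyperplanes.

Assume $S\ne\varnothing$. By the lemma, the components of $S$ are the nonempty sets among

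$$C_F=\{k\in H:\ \ell_j(k)<0\ (j\in F),\quad\ell_j(k)>0\ (j\notin F)\},\qquad|F|=r.$$

Choose a point in each component, and let $X\subset H$ be the convex hull of these points. For sufficiently small $\varepsilon>0$, all the corresponding compact sets

$$X_F=\{k\in X:\ \ell_j(k)\ge\varepsilon\ (j\notin F)\}$$

are nonempty.

These sets are pairwise disjoint. Otherwise a small displacement of a point of $X_F\cap X_{F'}$ would give a point of $H$ at which no $\ell_j$ vanishes and at most $|F\cap F'|<r$ of them are negative. This contradicts the lemma.

Let $v_F$ be the lexicographically least point of $X_F$. Consider the convex set $\{k\in X:k<_{\rm lex}v_F\}$ together with the convex sets $\{\ell_j\ge\varepsilon\}$, $j\notin F$. They have no common point. By Helly's theorem, some subfamily of at most $q+1$ of them has no common point. This subfamily includes the first set, because all the others contain $v_F$.

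We thus obtain a set $B_F$ of at most $q$ indices, disjoint from $F$, with the following property: each point of $X$ that precedes $v_F$ satisfies $\ell_j<\varepsilon$ for some $j\in B_F$.

If $v_{F'}<_{\rm lex}v_F$, apply this property to $v_{F'}$. The index obtained must belong to $F'$, so $F'\cap B_F\ne\varnothing$. Order the components by the points $v_F$. The quoted theorem and part b) of the lemma then bound their number by

$$\binom{r+q}q\le\binom{\lceil n/2\rceil}q.$$

Theorem 1 is proved. ∎

## 5. Estimate for Arbitrary Linear Dependence on the Parameters

To prove Theorem 2, we count the extrema of a linear function on the components. We sort polynomials by the multiplicities of their boundary roots. Stratifications by root position are treated systematically in [15].

Besides Sard's theorem, two standard facts are needed.

1. On a manifold immersed in $\mathbb R^n$, almost every linear function has only nondegenerate critical points [16].
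2. Split the unknowns of a square polynomial system into groups of sizes $n_g$. Let equation $i$ have degree at most $d_{ig}$ in group $g$. Then the number of isolated solutions is at most the coefficient of $\prod_gX_g^{n_g}$ in $\prod_i\sum_gd_{ig}X_g$. This is the multihomogeneous Bézout theorem [17].

### a) Passage to a compact set

Mark one point in each of $J$ components of $S$. Choose a closed disc with real center, lying in the open left half-plane, whose interior contains the roots of all the marked polynomials. An affine change of the variable, followed by normalization of the leading coefficient, turns this disc into $|z|\le1$.

Identify real monic polynomials of degree $n$ with points of $\mathbb R^n$. Let $Z$ be the compact set of those whose roots lie in $|z|\le1$. The family is now an affine subspace $L=\{p:Ap=y\}$, given by $n-q$ independent equations.

By compactness, for all small $v$ the set $\{p\in L:p+v\in Z\}$ lies in the original stability domain. It also contains neighborhoods in $L$ of the marked points. Hence we may change $y$ slightly and still have $J$ distinct components of $Z\cap L$, each with interior points relative to $L$.

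### b) Reduction to critical points

Every $p\in Z$ has a unique factorization

$$p(z)=(z-1)^\alpha(z+1)^\beta\,W(z)\prod_{\mu\ge1}R_\mu(z)^\mu,\qquad R_\mu(z)=z^{j_\mu}\rho_\mu(z+z^{-1}). \tag{12}$$

Here $W$ is real and monic, with roots in $|z|<1$. Each $\rho_\mu$ is real and monic of degree $j_\mu$. The roots of $\prod\rho_\mu$ are simple and lie in $(-2,2)$.

Call $(\alpha,\beta,j_1,j_2,\dots)$ the *type* of $p$, and put $j=\sum j_\mu$ and $w=\deg W$. For a fixed type, the free coefficients of $W$ and of the $\rho_\mu$ range over an open subset of $\mathbb R^{j+w}$.

The map $\Psi$ from this set to $\mathbb R^n$ defined by (12) is an immersion. Indeed, a vanishing variation satisfies

$$\frac{\delta W}W+\sum_\mu\mu\frac{\delta R_\mu}{R_\mu}=0.$$

These fractions are proper and have pairwise coprime denominators, so each of them is zero.

By Sard's theorem, choose $y$ to be a regular value of $A\Psi$ for every type. Then $\{A\Psi=y\}$ is a manifold. It is empty unless $j+w\ge n-q$, that is, unless

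$$\alpha+\beta+\sum_\mu(2\mu-1)j_\mu\le q. \tag{13}$$

In particular, $j\le q$. Choose a linear function $\ell$, nonconstant on $L$, such that $\ell\circ\Psi$ has only nondegenerate critical points on all these manifolds.

On each of our $J$ compact components, $\ell$ attains its minimum and its maximum at two different points. Each is a critical point on the manifold of its own type. This is because $\Psi$ maps a connected neighborhood on that manifold into the same component of $Z\cap L$. Hence the total number of critical points is at least $2J$.

### c) The count

Introduce $n-q$ Lagrange multipliers. A nondegenerate critical point gives a solution of the Lagrange system at which the Jacobian is nonsingular. Such a solution is isolated.

Assign the symbols $X_\mu$, $Y$ and $\Lambda$ to the coefficients of $\rho_\mu$, the coefficients of $W$ and the multipliers, respectively. Put $X=\sum\mu X_\mu$. The system consists of $n-q$ constraints, $w$ derivatives with respect to the coefficients of $W$, and $j$ derivatives with respect to those of the $\rho_\mu$. So the number of critical points of the given type is at most the coefficient of $Y^w\Lambda^{n-q}\prod X_\mu^{j_\mu}$ in

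$$(X+Y)^{n-q}(X+\Lambda)^w(X+Y+\Lambda)^j. \tag{14}$$

There are at most $2n$ factors, and exactly $j$ of them must supply $X$. Once these are chosen, at most $2^j$ choices remain. The coefficient is therefore at most

$$\binom{2n}j\frac{j!}{\prod j_\mu!}\prod_\mu(2\mu)^{j_\mu}. \tag{15}$$

We sum over the types satisfying (13), using $\binom{2n}j\le\binom{2n}q$. The multinomial factor turns the sum into one over $\alpha$, $\beta$ and ordered sequences $(\mu_1,\dots,\mu_j)$. Multiply each term by

$$3^{\,q-\alpha-\beta-\sum(2\mu_i-1)}\ge1$$

and then drop the restriction (13). Since $\sum_{\mu\ge1}2\mu\,3^{1-2\mu}=27/32$, we obtain

$$2J\le\binom{2n}q\,3^q\left(\frac32\right)^2\frac1{1-27/32}<16\cdot3^q\binom{2n}q.$$

Together with $\binom{2n}q\le(2en/q)^q$, this proves (3).

Now fix $q$ and let $n\ge2q$. The number of types is bounded, and by (15) those with $j<q$ contribute $O(n^{q-1})$. The only other type has $\alpha=\beta=0$, $j=j_1=q$ and $w=n-2q$. For this type, all the last $n-q$ factors of (14) must supply $\Lambda$, so the coefficient is $\binom{n-q}q$. Thus $2J\le n^q/q!+O(n^{q-1})$. Theorem 2 is proved. ∎

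## 6. Control by Successive Derivatives

To prove Theorem 3, we make each gain act in its own frequency band.

Start from the family of Section 3 with one parameter and degree $2h+1$. Choose one point $\xi$ in each of $I_1,\dots,I_{2h+1}$, and put $k=-\varphi(\xi)$. By (10), these values of $k$ increase with the number of the interval.

The odd intervals give $h+1$ components of $S$, and by Theorem 1 there are no others. The even intervals give different sign patterns in (11), and they give polynomials without imaginary roots. These polynomials therefore have a root with $\operatorname{Re}s>0$. The same holds for large neg, where $p_k(0)<0$.

Let $d$ be a stable member of the family, and put

$$\gamma=d(0)>0,\qquad b(s)=\gamma(1+s)^{2h},\qquad g=b/d.$$

Then $g(0)=1$, and $g(s)\sim\gamma/s$ at infinity. We have found numbers

$$\beta_0<\alpha_1<\beta_1<\dots<\alpha_h<\beta_h$$

such that each $d+\alpha_ib$ is stable and each $d+\beta_ib$ has a root in the open right half-plane.

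For large $\lambda$ and $a=0,\dots,q-1$, define

$$\Gamma_a(s)=g(s/\lambda^{3a})\,\frac{1+s/\lambda^{3a+1}}{1+s/\lambda^{3a+2}},\qquad\psi_a(s)=\prod_{l=0}^{a-1}\frac s{\gamma\lambda^{3l+1}}.$$

For $a=q-1$ the last fraction in $\Gamma_a$ is omitted. Put $G=\prod\Gamma_a$, and let

$$\Delta(s)=\prod_{a=0}^{q-1}d(s/\lambda^{3a})\prod_{a=0}^{q-2}(1+s/\lambda^{3a+2}).$$

The degree of $\Delta$ is $n_0=2q(h+1)-1$, and $\Delta G$ is a polynomial of degree $n_0-q$. After division by the leading coefficient and rescaling of the parameters, the family

$$p_\tau=\Delta\,(1+K_\tau G),\qquad K_\tau=\sum_{a=0}^{q-1}\tau_a\psi_a,$$

has the form (1) with $P_a=s^{a-1}N$.

Let $\lambda\to\infty$, with $w$ in a fixed compact annulus about zero. We consider the scales $s=\lambda^{3a}w$ and, for $a\ge1$, the scales $s=\lambda^{3a-1}w$. Direct substitution gives the following limits.

- On both scales, $\psi_l/\psi_a\to0$ for $l\ne a$, and $\Gamma_l\to1$ for $l>a$.
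- For $l<a$, the product $\Gamma_l(s)\,s/(\gamma\lambda^{3l+1})$ tends to $1$. The one exception is $l=a-1$ on the second scale, where it equals $(1+o(1))\,w/(1+w)$.
- On the first scale $\Gamma_a=(1+o(1))\,g(w)$. On the second, $\Gamma_a\to1$.

Consequently, uniformly on the annulus and for $\tau\in[\beta_0,\beta_h]^q$,

$$d(w)\,(1+K_\tau G)(\lambda^{3a}w)\to d(w)+\tau_ab(w), \tag{16}$$

$$(1+w)\,(1+K_\tau G)(\lambda^{3a-1}w)\to1+(1+\tau_a)w. \tag{17}$$

For large $\lambda$ the left sides are holomorphic on the annulus. Their zeros there are exactly the rescaled roots of $p_\tau$.

Suppose each $\tau_a$ is one of the $\alpha_i$. Then $1+\tau_a>0$, because a stable monic polynomial is positive at zero. All roots of the limits in (16) and (17) thus lie in the open left half-plane. By Rouché's theorem, $p_\tau$ has $q(2h+1)+q-1=n_0$ roots there, and so is stable.

Suppose instead that some $\tau_a$ is one of the $\beta_i$. Then (16) gives a root of $p_\tau$ in the right half-plane, uniformly in the other coordinates of $\tau\in[\beta_0,\beta_h]^q$.

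For large $\lambda$, therefore, each of the $h^q$ boxes $\prod_a[\beta_{i_a-1},\beta_{i_a}]$ has a stable point inside it and none on its boundary. These stable points lie in different components.

Since $N(0)\ne0$, a shift of the first parameter makes $D(0)=0$. For $n>n_0$, multiply the whole family by $(1+s)^{n-n_0}$. Theorem 3 is proved. ∎

## SUMMARY

1. For a fixed number $q$ of parameters entering linearly, the largest number of stability regions has exact order $n^q$. In the parameter plane used in [1], it is quadratic. When $q$ is also allowed to vary, the maximum is exponential in $n$.

2. For even families the maximum is exactly $\binom{\lceil n/2\rceil}q$. This determines the largest number of stabilizing PID polygons at a fixed proportional gain, for plants of relative degree at least two.

3. For fixed $q$, the order $n^q$ is already attained by control by successive derivatives.

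4. For arbitrary families with fixed $q\ge2$, the leading constant has not been determined. Our bounds differ asymptotically by the factor $2^{q-1}$, as in (4).

## APPENDIX 1

For sampled-data systems, stability means that all roots lie in $|z|<1$. Here a particularly short example with quadratic growth is available. Let $n\ge4$, and take

$$p(z)=z^n+k_1(z^{n-1}+z^{n-3})+k_2z^{n-2}+z^{n-4}-\varepsilon. \tag{18}$$

We show that for sufficiently small $\varepsilon>0$ there are at least $\binom{\lfloor n/2\rfloor}2$ stability regions. For $n=20$ this gives 45.

At $z=e^{i\theta}$,

$$z^{2-n}p(z)=R(\theta)-\varepsilon e^{-i(n-2)\theta},\qquad R(\theta)=2\cos2\theta+2k_1\cos\theta+k_2. \tag{19}$$

Divide $(0,\pi)$ into $n-2$ equal intervals. For $1\le a_1<a_2\le\lfloor n/2\rfloor$, let $\theta_1$ and $\theta_2$ be the midpoints of the intervals numbered $2a_1-1$ and $2a_2-2$. Choose $k$ so that

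$$R(\theta)=4(\cos\theta-\cos\theta_1)(\cos\theta-\cos\theta_2).$$

At $\varepsilon=0$ the roots of (18) are $e^{\pm i\theta_1}$, $e^{\pm i\theta_2}$, and zero with multiplicity $n-4$. For small $\varepsilon$, the zero of (19) near $\theta_l$ has imaginary part

$$-\varepsilon\,\frac{\sin((n-2)\theta_l)}{R'(\theta_l)}+O(\varepsilon^2).$$

The sine equals $1$ at $\theta_1$ and $-1$ at $\theta_2$, while $R'(\theta_1)<0<R'(\theta_2)$. Both imaginary parts are thus positive, and all four roots move into the disc.

At the division points, (19) is a real affine function of $k$ that cannot vanish on the stability domain. At the chosen $k$ it has the sign of $R$, provided $\varepsilon$ is small. These signs determine $(a_1,a_2)$, so different pairs give different components.

## APPENDIX 2

In [1] the roots are required to lie in a hexagon, which also restricts the damping and the frequency. The lower bounds persist under this requirement.

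Let $\Omega$ be a subset of a half-plane $\operatorname{Re}s<\sigma$. Suppose it contains an open disc with real center whose boundary passes through the real point $\sigma$. The interior of the hexagon of [1] is such a set, with $-\sigma$ the prescribed degree of stability. So is the open unit disc, with $\sigma=1$.

Take a family constructed in Section 3 or Section 6, and mark a point in each of the components found there. Replace $p_k(s)$ by

$$\varepsilon^np_k\bigl((s-\sigma)/\varepsilon\bigr),\qquad\varepsilon>0.$$

This is again a family (1). The set of $k$ for which all its roots lie in $\Omega$ is contained in the original stability domain. For small $\varepsilon$ this set contains every marked point. It therefore has at least $\binom{\lceil n/2\rceil}q$ or $h^q$ components, respectively.

## LITERATURE CITED

[1] I. A. Orurk, "Synthesizing the elements of linear automatic control systems," Automation and Remote Control 20, 12, 1550–1557 (1959).

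[2] Yu. I. Neimark, "On the determination of the parameter values for which an automatic control system is stable," Avtomatika i Telemekhanika 9, 3 (1948).

[3] E. N. Gryazina and B. T. Polyak, "Stability regions in the parameter space: D-decomposition revisited," Automatica 42, 13–26 (2006).

[4] E. N. Gryazina, B. T. Polyak and A. A. Tremba, "D-decomposition technique state-of-the-art," Automation and Remote Control 69, 12 (2008).

[5] J. Bu, A. Mesbahi and M. Mesbahi, "On topological properties of the set of stabilizing feedback gains," IEEE Trans. Automatic Control 66, 2 (2021).

[6] Yu. P. Nikolaev, "The set of stable polynomials of linear discrete systems: its geometry," Automation and Remote Control 63, 7 (2002).

[7] D. Henrion and M. Šebek, "Plane geometry and convexity of polynomial stability regions," arXiv:0801.2499 (2008).

[8] H. Feng and J. Lavaei, "Connectivity properties of the set of stabilizing static decentralized controllers," SIAM J. Control Optim. 58, 5 (2020).

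[9] A. Datta, M.-T. Ho and S. P. Bhattacharyya, Structure and Synthesis of PID Controllers (Springer, 2000).

[10] J. Ackermann and D. Kaesbauer, "Stable polyhedra in parameter space," Automatica 39, 937–943 (2003).

[11] J. Milnor, "On the Betti numbers of real varieties," Proc. Amer. Math. Soc. 15, 275–280 (1964).

[12] P. Frankl, "An extremal problem for two families of sets," European J. Combin. 3, 125–127 (1982).

[13] G. Kalai, "Intersection patterns of convex sets," Israel J. Math. 48, 161–174 (1984).

[14] K. L. Clarkson, "A bound on local minima of arrangements that generalizes the upper bound theorem," Discrete Comput. Geom. 10, 427–433 (1993).

[15] G. Violet, "Continuity argument revisited: geometry of root clustering via symmetric products," arXiv:1512.08645 (2015).

[16] V. Guillemin and A. Pollack, Differential Topology, chapter 1, §7 (Prentice-Hall, 1974).

[17] A. Morgan and A. Sommese, "A homotopy for solving general polynomial systems that respects m-homogeneous structures," Appl. Math. Comput. 24, 101–113 (1987).
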